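\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\pa}{\operatorname{par}}
\newcommand{\Last}{\operatorname{Last}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}

\title{Chance Moves and the Limits of Invariant Transformations on Extensive Game Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For finite extensive game structures with perfect recall and no chance moves, Coalescing and Interchange/Simultanizing are known to characterize behavioral equivalence. We study what becomes of this theorem when chance moves are admitted. Supplemented by rules for rearranging lotteries and by one new transformation, the two still characterize behavioral equivalence if there are two players, or if both structures have unambiguous orderings of information sets. With three players and unrestricted orderings they fail: for every rational polytope there is a behavioral equivalence class whose members, taken modulo these transformations, are the points of that polytope. Moreover, no family of transformations that preserve behavioral equivalence can characterize it, if there is a bound on the number of information sets that one step disturbs. A characterization is recovered for any number of players if the two structures are first coalesced and then mixed, with arbitrarily small probability, with a common auxiliary structure.
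\end{abstract}

\section{Introduction}

The rules of a dynamic interaction often leave to chance both what a player learns and when she is called to act. An analyst has to write these rules as a tree, and many trees will do. To judge whether a prediction reflects the situation or only its description, she needs to know how two descriptions of one situation can differ. The classical answer takes the form of a short list of transformations that lead from any description to any other.

Call two finite structures with perfect recall \emph{behaviorally equivalent} when they have the same map from plans of action to outcomes, where an outcome records at least the information sets and actions of every player. Battigalli, Leonetti and Maccheroni \cite{blm} prove that two transformations, Coalescing and Interchange/Simultanizing, characterize this relation. Liu \cite{liu} asks which of these transformations preserve the \emph{unambiguous ordering of information sets} (UO), the condition under which Perea \cite{perea} defines backward dominance. Both papers exclude chance moves, and with them random types, noisy signals and random orders of play.

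Chance brings a new phenomenon. Three voters sit at a round table and are polled one at a time until one of two alternatives, $0$ or $1$, has two votes. A voter learns only that she is being polled, and the outcome records who voted for what. In the \emph{uniform poll} the order is uniformly random. In the \emph{directed poll} only the first voter is drawn at random. Her left neighbor comes next if she votes $1$, and her right neighbor if she votes $0$. In both polls, if the voters are unanimous, each pair is heard with probability $1/3$. If they are not, the agreeing pair alone is heard with probability $1/3$ and all three with probability $2/3$. So the polls are behaviorally equivalent. Yet no sequence of coalescings, interchanges and rearrangements of lotteries turns one into the other.

The first question is when the classical approach survives. We add to the two known transformations the usual rules for lotteries and one further operation, \emph{Exchange}, which swaps the continuations of two equally weighted nodes at which every player has the same past. Theorem 1 shows that this list characterizes behavioral equivalence in two cases: when there are two players, and, for any number of players, when both structures satisfy UO. Thus UO, which was introduced to make backward reasoning well defined, also rules out the phenomenon seen in the polls. It is not enough that one of the two structures satisfies it.

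The second question is whether a longer list would handle the remaining cases. Theorem 2 shows that, with three players who each make at most two binary choices, the members of a single equivalence class, taken modulo the list, can form \emph{any} rational polytope. Theorem 3 shows that for every $k$ there are two equivalent three-player structures such that every passage from one to the other, through equivalent structures, must at some step disturb more than $k$ information sets at once. Here a step disturbs an information set when it changes the chance weights of the situations in which that set is reached. So no list of invariant transformations of bounded scope is complete. All the structures in these classes have the same sequential equilibria for every assignment of payoffs.

Theorem 4 shows what remains true in general. Two equivalent structures, once coalesced, can be transformed into each other after a common auxiliary structure is mixed into both with any positive probability below one.

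The proofs rest on one device. We record a tree by a \emph{flow}, which says how much chance weight is spent on calling each information set after each profile of individual pasts. Transformations become local changes of flows.

\subsection{Earlier work on transformations and chance}

Thompson \cite{thompson} characterizes equality of reduced normal forms by four transformations. Elmes and Reny \cite{er} do so while preserving perfect recall, and Kohlberg and Mertens \cite{km} add two transformations for chance. All these lists include the addition of a superfluous move. That operation changes what a player knows when she acts, and it leaves the behavioral equivalence class. Our negative results concern transformations that stay in the class, so they do not contradict these theorems.

The study of the finer equivalence goes back to Bonanno \cite{bonanno}, who considers interchanges alone. Its main result is the theorem of Battigalli et al.\ \cite{blm}, which together with Liu \cite{liu} is the closest earlier work. That theorem can be applied with chance treated as one more player. But it then compares only structures in which the \emph{strategies} of chance correspond, whereas we ask only that the distributions of outcomes agree. Structures with a random order of play typically violate UO. They are used by Nishihara \cite{nishihara} and by Doval and Ely \cite{de}, and their timing is studied by Jakobsen et al.\ \cite{jsc}.

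Several tools are borrowed. We use the sequence form (see von Stengel \cite{vs}). Flows similar to ours, for a pair of decision problems, describe the untimed communication deviations of Zhang et al.\ \cite{zfs}. Connecting the nonnegative solutions of a linear system by local moves is the problem of Markov bases of Diaconis and Sturmfels \cite{ds}. De Loera and Onn \cite{do,do2} show that three-way tables are universal and that their Markov bases are arbitrarily complicated. Theorem 2 uses their universality theorem. Our contribution there is to realize their tables as \emph{all} the trees in one behavioral equivalence class.

Section 2 gives the definitions. Section 3 introduces the transformations and proves Theorem 1. Section 4 proves Theorems 2 and 3. Section 5 examines the hypotheses of Theorem 1 and proves Theorem 4.

\section{Preliminaries}

\subsection{Extensive game structures with chance moves}

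A \emph{structure} consists of a finite set $I$ of players and a finite rooted tree with the following data.
\begin{itemize}
\item Each non-terminal node is a chance node or a decision node. A chance node assigns positive probabilities to its successors, of which there may be just one. The \emph{weight} of a node is the product of the chance probabilities on the way to it.

\item At a decision node a non-empty set of players move simultaneously. The nodes where $i$ moves are partitioned into information sets, and $H_i$ is the set of these. Each information set $h$ has a set $A(h)$ of at least two actions, and the sets $A(h)$ are pairwise disjoint. The \emph{block} of a decision node is the set $B$ of information sets containing it, one for each mover. The successors of the node are indexed by $A(B)=\prod_{h\in B}A(h)$.

\item Let $\sigma_i(x)$ be the list of actions that $i$ takes on the way to $x$. We assume perfect recall: $\sigma_i$ has a constant value $\pa(h)$ on each $h\in H_i$. The \emph{sequences} of $i$ are the empty list and the lists $\pa(h)a$ with $h\in H_i$ and $a\in A(h)$. They form a set $\Sigma_i$. Elements of $\prod_i\Sigma_i$ are called \emph{states}. The state of a node $x$ is $\sigma(x)=(\sigma_i(x))_{i\in I}$, and the state of the root is written $\emptyset$.

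\item Each terminal node is labeled by an element of a finite set $Z$ of \emph{outcomes}, and every outcome is used. Terminal nodes with the same label $z$ have the same state $\sigma(z)$. Their total weight is denoted by $p(z)$.
\end{itemize}

A state records what each player has done, but not how the moves of different players were interleaved. The condition on labels holds whenever all terminal nodes have different labels. We allow repeated labels so that a branch of a lottery may be cut in two. Without chance nodes, different nodes have different states, and we are back in the model of \cite{blm,liu}.

\subsection{Unambiguous orderings}

Write $h<g$ iff some node of $h$ strictly precedes some node of $g$. A structure satisfies \emph{UO} iff this relation is asymmetric. Every structure whose information sets can be assigned to successive dates satisfies UO. The condition is weaker than that, since it permits cycles of length three or more. Both polls in the Introduction violate it.

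\subsection{Behavioral equivalence}

A \emph{strategy} of $i$ is a plan of action: it chooses an action at each information set of $i$ that her own earlier choices do not exclude. It \emph{allows} a sequence iff it chooses all the actions in it. A profile $s$ induces a distribution $\zeta(s)$ on $Z$. The probability of $z$ is $p(z)$ if every $s_i$ allows $\sigma_i(z)$, and it is $0$ otherwise.

Two structures with the same players and outcomes are \emph{behaviorally equivalent} iff there are bijections between their strategy sets, one for each player, that preserve $\zeta$. A transformation is \emph{invariant} iff it takes a structure to a behaviorally equivalent one. We keep the names of outcomes fixed and ignore the names of nodes, information sets and actions. This causes no ambiguity, because an action is determined by its owner and the set of outcomes that follow it.

The \emph{sequence form} of a structure consists of the sets $H_i$ and $Z$ and the maps $A$, $\pa$, $z\mapsto\sigma(z)$ and $p$. Structures with the same sequence form are behaviorally equivalent.

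They also have the same sequential equilibrium strategies for all payoffs on $Z$. Indeed, under a completely mixed behavior profile, the payoff of an action $a$ at its information set is the expected payoff conditional on the outcomes whose state contains $a$. This number depends only on the sequence form. By the one-deviation principle \cite{hjs}, the limits of these numbers determine the sequential equilibrium strategies.

\section{Characterizing Behavioral Equivalence by Transformations}

Whenever a transformation below copies a subtree, the copies of a node keep its information sets or its label.

\subsection{Coalescing}

Let $h,h'\in H_i$ and $a\in A(h)$. Suppose that $\pa(h')=\pa(h)a$ and that every play in which $a$ is taken passes through $h'$. \emph{Coalescing} replaces $a$ in $A(h)$ by the actions of $h'$. Each subtree that followed $a$ is copied once for every $a'\in A(h')$. In the copy for $a'$, the move at $h'$ is deleted and only the branches with $a'$ are kept.

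Strategies before and after correspond one to one and induce the same distributions, so Coalescing is invariant. It preserves UO, as Liu \cite{liu} observes, because each play only loses the information set $h'$. It lowers the number of information sets, and it leaves $h$ with at least three actions. A structure is \emph{coalesced} iff Coalescing cannot be applied to it.

The proof of the next lemma is the familiar argument that a complement reducible graph determines its tree \cite{cls}.

\begin{lemma}\label{lem:seq}
\textbf{(Recovering the sequence form)} Behaviorally equivalent coalesced structures have the same sequence form.
\end{lemma}

\begin{proof}
We have $p(z)=\max_s\zeta(s)(z)$. The remaining data of player $i$ form a rooted tree. The children of a sequence $\tau$ are the information sets with $\pa(h)=\tau$ and the outcomes with $\sigma_i(z)=\tau$. The children of $h$ are the sequences $\pa(h)a$. The leaves are the outcomes. Since the structure is coalesced, a non-empty sequence has either at least two children or a single child that is an outcome.

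Call two outcomes \emph{compatible} iff some strategy of $i$ gives each of them positive probability, possibly against different strategies of the others. This relation is determined by $\zeta$. Two distinct outcomes are compatible if and only if their last common ancestor is a sequence.

Consider the outcomes below a sequence. Those below different children are compatible. Those below one child that is an information set are connected by incompatibility, since that set has at least two actions. So the children correspond to the connected components of the incompatibility graph, and the singleton components are the children that are outcomes. In the same way, the children of an information set correspond to the components of the compatibility graph on the outcomes below it. This step uses that the structure is coalesced. Hence $\zeta$ determines the tree, from the root downward.
\end{proof}

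\subsection{Simultanizing, lottery rules and Exchange}

The other transformations preserve the sequence form.
\begin{itemize}
\item \emph{Simultanizing.} If a decision node has block $B$ and all its successors are decision nodes with the same block $C$, replace the two levels by one node with block $B\cup C$.

\item \emph{Lottery rules.} (L1) Merge a chance node with a chance successor, multiplying the probabilities. (L2) Replace a subtree by a lottery over one or more copies of it. (L3) If all successors of a decision node are chance nodes with the same list of probabilities, perform that lottery before the decision, unobserved.

\item \emph{Exchange.} If two nodes have the same state and the same weight, and neither precedes the other, swap the subtrees that start at them.
\end{itemize}
The Interchange/Simultanizing of \cite{blm} is a composition of Simultanizings and their inverses: one lifts the information set one level at a time.

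We call Coalescing, the transformations just listed, and all their inverses \emph{elementary}. Two structures are \emph{connected} iff a finite sequence of elementary transformations leads from one to the other. Connected structures are behaviorally equivalent.

\subsection{Flows}

Fix a sequence form, and let $p(\sigma)$ be the sum of $p(z)$ over the outcomes with state $\sigma$. An \emph{edge} is a pair $(\sigma,B)$, where $\sigma$ is a state and $B$ is a non-empty set of information sets of different players with $\pa(h)=\sigma_i$ for each $h\in B\cap H_i$. The edge \emph{leaves} $\sigma$. It \emph{enters} each of the states $\sigma a$, $a\in A(B)$, obtained by appending the actions in $a$ to the sequences of their owners.

\begin{definition}
\textbf{(Flow)} A \emph{flow} is a nonnegative function $f$ on edges such that, for every state $\sigma$,
\begin{equation}\label{eq:flow}
\mathbf 1[\sigma=\emptyset]+\sum_{e\text{ enters }\sigma}f(e)\;=\;p(\sigma)+\sum_{e\text{ leaves }\sigma}f(e).
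\end{equation}
The common value is the \emph{mass} $m(\sigma)$.
\end{definition}

For a structure $G$, let $f_G(\sigma,B)$ be the total weight of the decision nodes with state $\sigma$ and block $B$. This is a flow, since both sides of \eqref{eq:flow} equal the total weight of the earliest nodes with state $\sigma$.

Let $B$ and $C$ be disjoint and non-empty, and let $(\sigma,B\cup C)$ be an edge. Identifying edges with unit vectors, put
\[
\delta(\sigma,B,C)=(\sigma,B\cup C)-(\sigma,B)-\sum_{a\in A(B)}(\sigma a,C).
\]
Adding a multiple of this vector preserves \eqref{eq:flow}. We call the addition a \emph{shift} iff the result is nonnegative. A positive multiple \emph{merges} $B$ and $C$. A negative multiple \emph{splits} $B\cup C$ into $B$ followed by $C$. Two flows are \emph{linked} iff finitely many shifts lead from one to the other.

\begin{lemma}\label{lem:flow}
\textbf{(Structures and flows)} Fix a sequence form.
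\begin{enumerate}
\item[(a)] Every flow is $f_G$ for some structure $G$ with this sequence form.
\item[(b)] Two such structures are connected without using Coalescing or its inverse if and only if their flows are linked.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Build the tree from the state $\emptyset$. On arrival at a state $\sigma$, let chance select an edge $e$ leaving $\sigma$ with probability $f(e)/m(\sigma)$, or an outcome $z$ with state $\sigma$ with probability $p(z)/m(\sigma)$. An edge is played as a decision node with its block. By \eqref{eq:flow} and induction on the number of actions in $\sigma$, the arrivals at $\sigma$ have total weight $m(\sigma)$. So the tree has the given sequence form and the flow $f$.

(b) Lottery rules and Exchange do not change the flow, and a Simultanizing is a merge. This gives one direction. We prove the other in two steps.

\emph{Step 1: structures with the same flow are connected by lottery rules and Exchange.} As in Kuhn's theorem \cite{kuhn}, we first move all chance to the root. Working upward, we merge consecutive lotteries by (L1). At a decision node, we use (L2) and (L1) to refine the lottery after each action profile to the product of all these lotteries, and then apply (L3). Each structure becomes a family of chance-free trees with positive weights.

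Call the edges leaving $\sigma$ and the outcomes with state $\sigma$ the \emph{options} at $\sigma$. A chance-free tree visits a state at most once, and there it uses one option. The weight of an option in a family is the total weight of the trees that use it. We show that two families giving every option the same weight can be transformed into the same family. The proof is by induction on the number of options of positive weight. If there are none, both families are empty.

Otherwise, select one option of positive weight at every visited state. Following the selection from $\emptyset$ gives a chance-free tree $T$. Let $\theta>0$ be the least weight of an option used by $T$. In each family, set aside trees of total weight $\theta$, cutting a tree into two copies if necessary.

Now treat the nodes of $T$ from the root downward. Suppose that the trees set aside agree with $T$ at the nodes already treated, and that the next node has state $\sigma$ and option $o$. Every tree set aside visits $\sigma$. Since $o$ has weight at least $\theta$, the other trees that use $o$ weigh at least as much as the trees set aside that do not. After cutting trees into pieces of matching weights, we can therefore apply Exchange at $\sigma$ until all trees set aside use $o$. This affects neither the nodes already treated nor the weight of any option.

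In the end the trees set aside are copies of $T$, and we combine them into one. The two remaining families again give every option the same weight, and fewer options have positive weight.

\emph{Step 2.} Suppose that $f'=f+\theta\,\delta(\sigma,B,C)$, where $f$ and $f'$ are flows and $\theta>0$. Take any structure with flow $f'$. By (L2), separate from each node with state $\sigma$ and block $B\cup C$ a copy carrying the fraction $\theta/f'(\sigma,B\cup C)$ of its weight. Apply the inverse of Simultanizing to these copies. The result has flow $f$. By Step 1, every structure with flow $f'$ is then connected to every structure with flow $f$.
\end{proof}

For example, consider the two polls. Each voter has one information set with two actions, so neither Coalescing nor its inverse ever applies. Unanimous states with three votes have mass zero in every flow. Any edge that calls several voters at once and completes the poll enters such a state, so it carries no flow. Hence no shift changes an edge that completes the poll. The uniform poll uses six such edges and the directed poll uses three. The polls are therefore not connected.

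\subsection{Characterization}

\begin{theorem}\label{thm:pos}
\textbf{(Two players, or unambiguous orderings)} Let $G$ and $G'$ be structures. Suppose that (a) there are two players, or (b) both structures satisfy UO. Then $G$ and $G'$ are behaviorally equivalent if and only if they are connected.
\end{theorem}

In case (b) we do not claim that the intermediate structures satisfy UO. The two cases have a common proof, because in each of them only two rules compete to say who moved last. We need some notation to express this.

The \emph{shape} of a state is the set $Q$ of information sets at which its actions are taken. Let $\Last(Q)$ consist of the last information set in $Q$ of each player who has one. Let $\sigma$ have shape $Q$ and let $\emptyset\ne U\subseteq\Last(Q)$. Deleting the actions at $U$ gives a state $\sigma-U$ of shape $Q\setminus U$. The edges entering $\sigma$ are exactly the edges
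\[
[\sigma,U]:=(\sigma-U,\,U),\qquad \emptyset\ne U\subseteq\Last(Q).
\]
We say that these edges have shape $Q$. The states entered by $[\sigma,U]$ differ from $\sigma$ only in their actions at $U$, and we call them the \emph{$U$-variants} of $\sigma$. For disjoint non-empty $V,U\subseteq\Last(Q)$, a shift trades flow on $[\sigma,V\cup U]$ against the same amount on $[\sigma-U,V]$ and on each $[\sigma',U]$, where $\sigma'$ runs over the $V$-variants of $\sigma$.

Let $\prec$ be an asymmetric relation on information sets. A set $U\subseteq Q$ is \emph{$\prec$-final} in $Q$ iff $h\prec g$ for all $h\in Q\setminus U$ and $g\in U$. We use two facts.
\begin{itemize}
\item[(F1)] The final subsets of $Q$ are nested. Otherwise there would be $g\in U\setminus U'$ and $g'\in U'\setminus U$ with $g\prec g'\prec g$.
\item[(F2)] If $U$ is final in $Q$, then $U\setminus W$ is final in $Q\setminus W$ for every $W$.
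\end{itemize}
An edge $[\sigma,U]$ \emph{obeys} $\prec$ iff $U$ is $\prec$-final in the shape of $\sigma$.

\begin{lemma}\label{lem:two}
\textbf{(Two orderings can be reconciled)} Let $\prec_1$ and $\prec_2$ be asymmetric relations. Call a flow \emph{tame} iff every edge on which it is positive obeys $\prec_1$ or $\prec_2$. Any two tame flows are linked.
\end{lemma}

\begin{proof}
For a non-empty shape $Q$, let $K_r(Q)$ be its smallest non-empty $\prec_r$-final subset. It exists by (F1), since $Q$ itself is final. A tame flow is \emph{trimmed at $Q$} iff every edge of shape $Q$ that carries flow has block $K_1(Q)$ or $K_2(Q)$. Any tame flow can be trimmed at $Q$. If an edge of shape $Q$ with another block $U$ obeys $\prec_r$, split all its flow into $U\setminus K_r(Q)$ followed by $K_r(Q)$. The result is tame by (F2).

We say that shifts act \emph{within $Q$} iff they change only edges whose shapes are subsets of $Q$. Such shifts preserve the masses of the states of shape $Q$, because the edges leaving these states have larger shapes. We prove two claims about an arbitrary tame flow, by joint induction on $|Q|$.

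\medskip
\noindent\emph{Claim A.} If $K:=K_1(Q)\subseteq\Last(Q)$, then shifts within $Q$ lead to a tame flow, trimmed at $Q$, in which every $\sigma$ of shape $Q$ satisfies
\begin{equation}\label{eq:min}
f[\sigma,K]=\min\{m(\sigma'):\sigma'\text{ is a $K$-variant of }\sigma\}.
\end{equation}

\noindent\emph{Claim B.} Let $\sigma$ have shape $Q$, and let $U\subseteq\Last(Q)$ be non-empty and $\prec_1$-final in $Q$. If every $U$-variant of $\sigma$ has mass at least $\theta>0$, then shifts within $Q$ lead to a tame flow with $f[\sigma,U]\ge\theta$.
\medskip

To prove Claim A, trim at $Q$ and write $K'=K_2(Q)$. The left side of \eqref{eq:min} never exceeds the right side. Suppose that it falls short by $\eta>0$ at $\sigma$. The missing inflow must arrive on edges with block $K'$. So $K'\neq K$, $K'\subseteq\Last(Q)$, and
\[
f[\sigma',K']\ge\eta\quad\text{for every $K$-variant $\sigma'$ of $\sigma$.}
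\]
We first bring the amount $\eta$ onto $[\sigma,K\cup K']$. If $V:=K\setminus K'$ is empty, it is there already. Otherwise $V\subseteq\Last(Q\setminus K')$, and $V$ is $\prec_1$-final in $Q\setminus K'$ by (F2). By the displayed inequality, each $V$-variant of $\sigma-K'$ has mass at least $\eta$. Claim B for $Q\setminus K'$ yields $f[\sigma-K',V]\ge\eta$ without touching any edge of shape $Q$. We then merge $V$ and $K'$ in the amount $\eta$.

Next we move this amount to $[\sigma,K]$. If $K'\subseteq K$, it is there already. Otherwise we split it into $K'\setminus K$ followed by $K$. The edge $[\sigma-K,K'\setminus K]$ obeys $\prec_2$ by (F2). The flow is again tame and trimmed at $Q$, and \eqref{eq:min} now holds at $\sigma$. No edge of shape $Q$ with block $K$ has lost flow. Treating the states of shape $Q$ one at a time therefore proves Claim A.

To prove Claim B, note that $K\subseteq U$ by (F1), and apply Claim A. Then $f[\sigma',K]\ge\theta$ for every $U$-variant $\sigma'$ of $\sigma$. If $U=K$, we are done. Otherwise $V:=U\setminus K$ is contained in $\Last(Q\setminus K)$ and is $\prec_1$-final in $Q\setminus K$, and each $V$-variant of $\sigma-K$ has mass at least $\theta$. Claim B for $Q\setminus K$ yields $f[\sigma-K,V]\ge\theta$. Merging $V$ and $K$ in the amount $\theta$ proves the claim, since $[\sigma,U]$ obeys $\prec_1$.

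Now start from any tame flow and go through the non-empty shapes in order of decreasing size. At each $Q$, trim, and apply Claim A if $K_1(Q)\subseteq\Last(Q)$. A later step never changes the edges of a shape treated earlier.

The final flow does not depend on the starting flow. Suppose that its values on all shapes larger than $Q$ are determined. Then the right side of \eqref{eq:flow} determines the masses of the states of shape $Q$. If $[\sigma,K_1(Q)]$ is an edge, \eqref{eq:min} determines its flow. The rest of $m(\sigma)$ must arrive on $[\sigma,K_2(Q)]$. So all tame flows are linked to the same flow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Connected structures are behaviorally equivalent. Conversely, let $G$ and $G'$ be behaviorally equivalent. Since Coalescing preserves UO, we may assume that both are coalesced. By Lemma \ref{lem:seq} they have the same sequence form. By Lemma \ref{lem:flow} it suffices to link their flows.

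In case (a), for $i=1,2$, let $h\prec_i g$ iff $g$ belongs to $i$ and either $h$ belongs to the other player or an action of $h$ occurs in $\pa(g)$. This relation is asymmetric, and every edge at which $i$ moves alone obeys it. After we split all blocks with two members, both flows are tame, and Lemma \ref{lem:two} applies.

In case (b), let $\prec_1$ and $\prec_2$ be the relations $<$ of $G$ and $G'$. They are asymmetric by UO. Every information set passed on the way to a decision node is before every member of that node's block. So every edge used by $G$ obeys $\prec_1$, every edge used by $G'$ obeys $\prec_2$, and Lemma \ref{lem:two} applies again.
\end{proof}

\section{Three Players and Universality}

\subsection{Polling structures}

We now combine many three-voter polls and give each voter the right to refuse. The refusals tie the polls together, so that the chance probabilities in one cannot change unless those in others change too.

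Let $R_1,R_2,R_3$ be finite sets with at least two elements each, and let $R=R_1\times R_2\times R_3$. A \emph{table} is a function $t:R\to\mathbb R_{\ge0}$. Its \emph{line sums} are obtained by fixing two coordinates and summing over the third. Let $\mathcal T\neq\emptyset$ be the set of all tables with given line sums, and let $c$ be an integer larger than all these sums.

There are three players. Player $i$ has a \emph{gate}, which is an information set with actions $\In$ and $\Out$. After $\In$ she has one \emph{ballot} for each element of $R_i$. A ballot is an information set with actions $0$ and $1$.

For $t\in\mathcal T$, the structure $G(t)$ starts with chance drawing a cell $r\in R$ and an ordering $\pi$ of the players with probability
\begin{equation}\label{eq:w}
w_\pi(r)=\frac{1}{3c|R|}\cdot
\begin{cases}t(r)&\text{if }\pi\in\{123,231,312\},\\ c-t(r)&\text{if }\pi\in\{132,213,321\}.\end{cases}
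\end{equation}
We call the first three orderings even and the others odd. Branches of probability zero are omitted. The players are then called in the order $\pi$. When called, player $i$ moves at her gate and, if she chooses $\In$, votes on ballot $r_i$. Play ends as soon as someone chooses $\Out$, or the first player votes $0$, or the second votes $1$, or the third has voted. The outcome is the state at the end.

The \emph{type} of a state is the multiset of the latest actions of the players who have moved. The states of non-terminal nodes have the types
\begin{equation}\label{eq:non}
\emptyset,\quad\{\In\},\quad\{1\},\quad\{1,\In\},\quad\{1,0\},\quad\{1,0,\In\},
\end{equation}
and those of terminal nodes have the types
\begin{equation}\label{eq:ter}
\{\Out\},\quad\{0\},\quad\{1,\Out\},\quad\{1,1\},\quad\{1,0,\Out\},\quad\{1,0,0\},\quad\{1,0,1\}.
\end{equation}

\begin{lemma}\label{lem:poll}
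\textbf{(Flows are tables)} All the structures $G(t)$, $t\in\mathcal T$, have the same sequence form. The map $t\mapsto f_{G(t)}$ is an affine bijection from $\mathcal T$ onto the set of its flows. No shift leads from one of these flows to another.
\end{lemma}

\begin{proof}
Consider a terminal state with at most two votes. Its weight is a sum of terms $w_\pi(r)$ in which at least one coordinate of $r$ ranges freely, so it depends only on the line sums. A terminal state with three votes arises from exactly two orderings, which differ by a transposition. Its weight is therefore $1/(3|R|)$. Hence the sequence form does not depend on $t$.

The map $t\mapsto f_{G(t)}$ is affine. It is injective because $w_\pi(r)$ is the flow on the edge that calls the third ballot for $(\pi,r)$. To show that it is onto, let $f$ be any flow.

\emph{Step 1: states of mass zero.} Call a state \emph{dead} iff its mass is zero. An edge that enters a dead state carries no flow. So a state $\sigma$ with $p(\sigma)=0$ is dead if each edge leaving it enters some dead state. None of the following states has a type in \eqref{eq:ter}, and we find in turn that they are dead.
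\begin{itemize}
\item States with at least two actions $\Out$. Edges from them enter only states of the same kind, so backward induction applies.
\item Type $\{1,1,\Out\}$. No edge leaves it.
\item Type $\{1,\In,\Out\}$. Each ballot enters type $\{1,1,\Out\}$.
\item Type $\{0,\Out\}$. The remaining gate can produce a second $\Out$.
\item Type $\{\In,\Out\}$. A block with the remaining gate can produce a second $\Out$, and a ballot alone enters type $\{0,\Out\}$.
\end{itemize}

\emph{Step 2: the support of $f$.} Call an edge \emph{regular} iff it calls a single gate at a state of type $\emptyset$, $\{1\}$ or $\{1,0\}$, or a single ballot at a state of type $\{\In\}$, $\{1,\In\}$ or $\{1,0,\In\}$. Regular edges enter only types in \eqref{eq:non} and \eqref{eq:ter}.

Every other edge leaving one of these types enters a dead state. If it calls at least two gates, or leaves type $\{\Out\}$ or $\{1,\Out\}$, it enters a state with two actions $\Out$. The remaining cases are a gate at type $\{0\}$ or $\{1,1\}$, and a gate, alone or with a ballot, at type $\{\In\}$ or $\{1,\In\}$. Each of these enters one of the last four types in Step 1. By induction from the state $\emptyset$, only regular edges carry flow.

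\emph{Step 3: the values of $f$.} A regular edge that calls a gate or the first ballot enters a state of type $\{\Out\}$, $\{1,\Out\}$, $\{1,0,\Out\}$ or $\{0\}$. No other regular edge enters that state and none leaves it, so the flow on the edge is determined by $p$. A regular edge that calls the second ballot is the only regular edge into a state of type $\{1,0\}$. Its flow equals that of the gate leaving this state, so it is determined as well.

It remains to consider the third ballot. For $\pi=ijk$ and $r\in R$, let $v_\pi(r)$ be the flow on the edge that calls ballot $r_k$ after $i$ has voted $1$ on $r_i$, $j$ has voted $0$ on $r_j$, and $k$ has chosen $\In$. Equation \eqref{eq:flow} at the states with three votes gives
\[
v_{ijk}(r)+v_{ikj}(r)=v_{ijk}(r)+v_{kji}(r)=\frac1{3|R|}.
\]
The two transpositions used here generate all permutations. So $v$ has the form \eqref{eq:w} for some table $t\ge0$.

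Finally, \eqref{eq:flow} at type $\{1,0,\In\}$ says that $\sum_{r_k}v_{ijk}(r)$ equals the flow on the preceding gate, which is the same in every flow. Each player is last in one even ordering. Hence $t$ has the prescribed line sums, and $f=f_{G(t)}$.

A nonzero shift requires positive flow, either before or after it, on a block with at least two members. Step 2 excludes this.
\end{proof}

\subsection{No bounded family of transformations}

We use the following theorem of De Loera and Onn \cite{do}. For every polytope $P=\{y\ge0:My=b\}$ with integer $M$ and $b$, there are line sums for three-way tables such that erasing some coordinates maps the set $\mathcal T$ of tables with these line sums bijectively onto $P$.

\begin{theorem}\label{thm:uni}
\textbf{(Universality)} Let $P$ be a non-empty polytope with rational vertices. There is a three-player structure $G$, in which every information set has two actions and every player moves at most twice on each play, such that:
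\begin{enumerate}
\item[(a)] all structures behaviorally equivalent to $G$ have the same sequence form;
\item[(b)] their flows form a polytope affinely isomorphic to $P$;
\item[(c)] two of them are connected if and only if they have the same flow.
\end{enumerate}
\end{theorem}

\begin{proof}
After a translation and the introduction of slack variables, $P$ has the form required by De Loera and Onn. So it is affinely isomorphic to some $\mathcal T$. Adding slices of zeros if necessary, we may assume that each $R_i$ has at least two elements. Let $G=G(t)$ for any $t\in\mathcal T$.

This structure is coalesced, because each action $\In$ is followed by at least two ballots. By Lemma \ref{lem:seq}, any equivalent structure acquires the sequence form of $G$ after repeated Coalescing. But a Coalescing leaves an information set with at least three actions, and $G$ has none. So no Coalescing took place, which proves (a). It also follows that neither Coalescing nor its inverse applies anywhere in the class. Parts (b) and (c) now follow from Lemmas \ref{lem:flow} and \ref{lem:poll}.
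\end{proof}

Without chance moves, the theorem of \cite{blm} says that an equivalence class reduces to a single point modulo the transformations. Theorem \ref{thm:uni} replaces this point by an arbitrary rational polytope. We next show that no other choice of local transformations would help.

\begin{definition}
\textbf{(Disturbance)} Let $G$ and $G'$ have the same sequence form. The step from $G$ to $G'$ \emph{disturbs} an information set $h$ iff $f_G(\sigma,B)\ne f_{G'}(\sigma,B)$ for some edge with $h\in B$.
\end{definition}

This is a permissive measure of the size of a step. Lottery rules and Exchange disturb nothing, however large the subtrees they move. A Simultanizing disturbs at most $|I|$ information sets.

\begin{theorem}\label{thm:neg}
\textbf{(No bounded characterization)} For every $k$ there are behaviorally equivalent three-player structures $G$ and $G'$ with the following properties. Each has a single chance move, which is uniform and at the root, and each has different labels on all its terminal nodes. All structures equivalent to them have the same sequence form. Every finite sequence of such structures from $G$ to $G'$ contains a step that disturbs more than $k$ information sets.
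\end{theorem}

\begin{proof}
Take $n\ge\max\{k,2\}$, $R_1=R_2=\mathbb Z/n\mathbb Z$ and $R_3=\{0,1\}$. For $\lambda\in[0,2]$ and each $a\in\mathbb Z/n\mathbb Z$, let
\[
t_\lambda(a,a,0)=t_\lambda(a,a+1,1)=\lambda,\qquad t_\lambda(a,a,1)=t_\lambda(a,a+1,0)=2-\lambda,
\]
and let all other entries be zero. These tables have the same line sums.

No other table has these line sums. The sums over $r_3$ force the zero entries and determine layer $1$ from layer $0$. In layer $0$, the other sums give
\[
t(a,a,0)=2-t(a,a+1,0)=t(a+1,a+1,0).
\]
By Lemma \ref{lem:poll}, the flows therefore form a segment parametrized by $\lambda$. A change in $\lambda$ changes an entry in every slice of the table, so it disturbs all $2n+2$ ballots.

Take $G(t_0)$ and $G(t_1)$, and cut the initial lottery of each into $3c|R|$ equally likely branches. All terminal nodes now have the same weight. Hence the two trees have equally many terminal nodes in each state. Match these nodes by a bijection that preserves states, and give each matched pair its own outcome. Call the results $G$ and $G'$.

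They have the same sequence form. So does every structure equivalent to them, by the argument for Theorem \ref{thm:uni}(a). Relabeling has not changed the numbers $p(\sigma)$, so the flows are as before. Any sequence from $G$ to $G'$ must change $\lambda$ at some step.
\end{proof}

Allowing outcomes to be renamed along the way would not help. The flow of $G$ is an endpoint of the segment and that of $G'$ is not, and this distinction does not depend on names.

\section{Discussion}

\subsection{The role of the hypotheses in Theorem 1}

Exchange cannot be dropped from Theorem \ref{thm:pos}(a). Let a fair coin decide, unobserved, which of two players is called first. Each has an information set with actions Stop and Pass, and the second is called only if the first passes. After two passes, player 1 makes one further binary choice if she was first, and otherwise play ends. An Exchange moves this choice to the branch where player 2 was first. The lottery rules preserve the total weight of each ordered list of actions, so they cannot do this. Nor can they create an occasion for any other transformation: all choices are binary and made alone, Stop always ends the play, and player 1's Pass is not always followed by her further choice.

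In Theorem \ref{thm:pos}(b), UO has to hold for both structures, at least when there are four players. The proof uses the vector that interchanges information sets $h$ and $g$ of different players at a state $\sigma$:
\begin{equation}\label{eq:int}
\begin{split}
&\delta(\sigma,\{g\},\{h\})-\delta(\sigma,\{h\},\{g\})\\
&\qquad=(\sigma,\{h\})+\sum_{a\in A(h)}(\sigma a,\{g\})-(\sigma,\{g\})-\sum_{b\in A(g)}(\sigma b,\{h\}).
\end{split}
\end{equation}

\begin{proposition}
\textbf{(One unambiguous ordering is not enough)} There is a four-player structure, consisting of a chance move followed by one simultaneous move, that is not connected to some behaviorally equivalent structure.
\end{proposition}

\begin{proof}
Each player has one information set, with actions $0$ and $1$. In $G$, chance calls all four players with probability $\eta$, and each set of three with probability $(1-\eta)/4$. The players who are called move simultaneously, and the outcome is the resulting state. UO holds vacuously.

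Call an edge a \emph{top edge} iff it enters states with four actions. The top edges that call a single player correspond to the edges of the cube $\{0,1\}^4$. Split the block of four in one fixed order, and split each block of three evenly over its six orders. The resulting flow puts $\eta$ on a perfect matching $M_0$ of the cube. It puts at least $(1-\eta)/24$ on every single-player edge that is not a top edge.

Consider the perfect matching
\[
M=\{00{*}0,\ 11{*}1,\ 0{*}01,\ 1{*}10,\ {*}011,\ {*}100,\ 011{*},\ 100{*}\},
\]
where $*$ marks the player called last. Orient the cube from its even to its odd vertices. Then $\mathbf 1_M-\mathbf 1_{M_0}$ is a circulation, and so it is a linear combination of the boundaries of square faces. Each such boundary is the restriction to top edges of a vector \eqref{eq:int}. Adding $\eta$ times the corresponding combination gives, for small $\eta$, a flow whose restriction to top edges is $\eta\mathbf 1_M$.

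No shift changes this restriction. A split would need a top edge that calls several players. A merge would need two opposite edges of a square face, and parallel edges of $M$ are antipodal. So this flow is not linked to $f_G$. Neither Coalescing nor its inverse applies to this sequence form, and Lemma \ref{lem:flow} completes the proof.
\end{proof}

We leave open whether three players suffice for such an example.

\subsection{A characterization with an auxiliary structure}

The obstruction in Section 4 comes entirely from the requirement that probabilities be nonnegative. The next lemma is an instance of the K\"unneth formula, and we give a direct proof.

\begin{lemma}\label{lem:span}
\textbf{(Shifts span)} The difference of two flows is a linear combination of the vectors $\delta(\sigma,B,C)$.
\end{lemma}

\begin{proof}
After splitting, we may assume that both flows use only blocks with one member. Define $D_i:\mathbb R^{H_i}\to\mathbb R^{\Sigma_i}$ by
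\[
D_ih=\sum_{a\in A(h)}\pa(h)a-\pa(h).
\]
This map is injective. Indeed, if $h$ is a deepest information set with a nonzero coefficient, that coefficient reappears at $\pa(h)a$.

The edges of player $i$ form a basis of the space $E_i$ obtained from $\bigotimes_j\mathbb R^{\Sigma_j}$ by replacing the $i$th factor with $\mathbb R^{H_i}$. Let $D_i$ act on that factor. By \eqref{eq:flow}, the difference $(d_i)_i\in\bigoplus_iE_i$ of the two flows satisfies $\sum_iD_id_i=0$.

Choose for each $\mathbb R^{\Sigma_i}$ a basis containing the vectors $D_ih$, and pass to the product bases. Each $D_i$ now maps basis vectors injectively to basis vectors. So the solutions of $\sum_iD_id_i=0$ are spanned by differences of two basis vectors, one in some $E_j$ and one in some $E_i$ with $i\ne j$, that have the same image. Such a difference is $D_iq-D_jq$ for a tensor $q$ whose $i$th and $j$th factors are information sets. Expanding $q$ in the original basis writes it as a combination of the vectors \eqref{eq:int}.
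\end{proof}

Given $G$, let $N$ be the following structure with the same information sets and actions. At each state $\sigma$, chance chooses uniformly among all edges leaving $\sigma$ and a new outcome $z_\sigma$. The flow $f_N$ is positive on every edge. Let $G^\varepsilon$ be the structure in which an unobserved chance move selects $N$ with probability $\varepsilon$ and $G$ otherwise.

\begin{theorem}
\textbf{(Characterization after mixing)} Let $G$ and $G'$ be coalesced structures with the same players and outcomes, and let $0<\varepsilon<1$. They are behaviorally equivalent if and only if $G^\varepsilon$ and $(G')^\varepsilon$ are connected under some matching of their new outcomes.
\end{theorem}

\begin{proof}
Mixing does not change the strategy sets. If the mixtures are connected, they are behaviorally equivalent. Restricting $\zeta$ to the old outcomes shows that $G$ and $G'$ are equivalent too.

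Conversely, let $G$ and $G'$ be equivalent. By Lemma \ref{lem:seq} they have the same sequence form, and hence the same $N$. The two mixtures then have the same sequence form as well. Every point of the segment between their flows is at least $\varepsilon f_N$. By Lemma \ref{lem:span}, the difference of its endpoints is a finite combination of shift vectors. Traverse the segment in $n$ equal steps, each consisting of these shifts scaled by $1/n$. For large $n$ all intermediate vectors are positive. So the flows are linked, and Lemma \ref{lem:flow} applies.
\end{proof}

\begin{thebibliography}{99}
\bibitem{blm} P. Battigalli, P. Leonetti and F. Maccheroni, Behavioral equivalence of extensive game structures, \emph{Games and Economic Behavior} 121 (2020), 533--547.
\bibitem{bonanno} G. Bonanno, Set-theoretic equivalence of extensive-form games, \emph{International Journal of Game Theory} 20 (1992), 429--447.
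\bibitem{cls} D. G. Corneil, H. Lerchs and L. Stewart Burlingham, Complement reducible graphs, \emph{Discrete Applied Mathematics} 3 (1981), 163--174.
\bibitem{do} J. A. De Loera and S. Onn, All linear and integer programs are slim 3-way transportation programs, \emph{SIAM Journal on Optimization} 17 (2006), 806--821.
\bibitem{do2} J. A. De Loera and S. Onn, Markov bases of three-way tables are arbitrarily complicated, \emph{Journal of Symbolic Computation} 41 (2006), 173--181.
\bibitem{ds} P. Diaconis and B. Sturmfels, Algebraic algorithms for sampling from conditional distributions, \emph{Annals of Statistics} 26 (1998), 363--397.
\bibitem{de} L. Doval and J. C. Ely, Sequential information design, \emph{Econometrica} 88 (2020), 2575--2608.
\bibitem{er} S. Elmes and P. J. Reny, On the strategic equivalence of extensive form games, \emph{Journal of Economic Theory} 62 (1994), 1--23.
\bibitem{hjs} E. Hendon, H. J. Jacobsen and B. Sloth, The one-shot-deviation principle for sequential rationality, \emph{Games and Economic Behavior} 12 (1996), 274--282.
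\bibitem{jsc} S. K. Jakobsen, T. B. S\o rensen and V. Conitzer, Timeability of extensive-form games, \emph{Proceedings of Innovations in Theoretical Computer Science} (2016).
\bibitem{km} E. Kohlberg and J.-F. Mertens, On the strategic stability of equilibria, \emph{Econometrica} 54 (1986), 1003--1037.
\bibitem{kuhn} H. W. Kuhn, Extensive games and the problem of information, in \emph{Contributions to the Theory of Games II}, Princeton University Press (1953), 193--216.
\bibitem{liu} S. Liu, Compactification of extensive game structures and backward dominance procedure, arXiv:1905.00355.
\bibitem{nishihara} K. Nishihara, A resolution of $N$-person prisoners' dilemma, \emph{Economic Theory} 10 (1997), 531--540.
\bibitem{perea} A. Perea, Belief in the opponents' future rationality, \emph{Games and Economic Behavior} 83 (2014), 231--254.
\bibitem{thompson} F. B. Thompson, Equivalence of games in extensive form, RAND Research Memorandum 759 (1952).
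\bibitem{vs} B. von Stengel, Efficient computation of behavior strategies, \emph{Games and Economic Behavior} 14 (1996), 220--246.
\bibitem{zfs} B. H. Zhang, G. Farina and T. Sandholm, Mediator interpretation and faster learning algorithms for linear correlated equilibria in general extensive-form games, arXiv:2310.15935.
\end{thebibliography}

\end{document}
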